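# A Short Proof of Strong Convergence of a Cyclic Algorithm for the Multiple-Sets Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta, Postolache, Nandal and Chugh gave a strong convergence theorem for a cyclic viscosity algorithm whose step sizes do not involve an operator norm. It concerns consistent multiple-sets split common fixed point problems in real Hilbert spaces, for demicontractive operators $V$ with $I-V$ demiclosed at zero. We give a short, self-contained proof under the same conditions on the operators and parameters. The proof examines the indices at which one rescaled error sequence reaches a record value. It has no case distinctions and uses neither Xu's lemma nor Maingé's lemma.

**Keywords:** demicontractive operators; cyclic algorithm; viscosity approximation; split common fixed point problem

**MSC:** 47H09; 47H10; 47J25

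## 1. Introduction

The split feasibility problem, posed by Censor and Elfving [1] in 1994, couples two convex constraints through a linear map. Censor et al. [2] allowed several constraints on each side in 2005, and Censor and Segal [3] replaced the constraint sets by fixed point sets in 2009.

We consider the following version. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, operators $U,S_1,\dots,S_N$ on $H_1$ and operators $T_1,\dots,T_M$ on $H_2$, find a point of

$$\Gamma=\Big\{p\in \operatorname{Fix}(U)\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i):\ Ap\in\bigcap_{j=1}^M\operatorname{Fix}(T_j)\Big\}.\tag{1}$$

In 2010, Moudafi [4] obtained weak convergence for split problems with demicontractive operators. Step sizes independent of $\|A\|$ were developed by López et al. [5] and by Cui and Wang [6]. A weakly convergent cyclic method is due to Tang et al. [7], and its analysis was simplified by Wang and Cui [8]. Gao et al. [9] studied a cyclic viscosity method in 2018.

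In 2021, Gupta, Postolache, Nandal and Chugh [10] gave the strong convergence theorem for (1) that is stated below as Theorem 1. Their proof separates the case of an eventually decreasing error, treated with Xu's lemma [11], from the opposite case, treated with Maingé's lemma [12]. Each case is divided again according to whether the step size vanishes, and a further lemma deals with the cyclic order. The usual way to shorten such arguments is to invoke a lemma of Saejung and Yotkaew [13] or of He and Yang [14], which moves the two main cases into the proof of that lemma.

In this paper, one choice of indices replaces all of these tools. If the squared error $s_n$ does not tend to zero, then for small $\theta>0$ the quotient of $s_n-\theta$ by the product of the preceding contraction factors is unbounded above. It therefore sets infinitely many records. Comparing a record with the previous term shows that the iterate lies in a fixed closed half-space disjoint from $\Gamma$. Comparing it with the term a full cycle earlier shows that the weak cluster points of these iterates lie in $\Gamma$. This is a contradiction.

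## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The proof of Theorem 1 relies only on the following textbook facts [15]:

- Banach's contraction principle.
- Bounded sequences in $H$ have weakly convergent subsequences, and bounded linear operators preserve weak convergence.
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle v-P_Cv,\,p-P_Cv\rangle\le0$ for all $v\in H$ and $p\in C$.

**Definition 1.** *Let $\tau\in[0,1)$. An operator $V:H\to H$ with $\operatorname{Fix}(V)\ne\emptyset$ is $\tau$-demicontractive if $\|Vv-q\|^2\le\|v-q\|^2+\tau\|v-Vv\|^2$ for all $v\in H$ and $q\in\operatorname{Fix}(V)$. After expanding the left side, this reads*

$$(1-\tau)\|v-Vv\|^2\le2\langle v-Vv,\,v-q\rangle.\tag{2}$$

**Definition 2.** *The operator $I-V$ is demiclosed at zero if $Vp=p$ whenever $v_n\rightharpoonup p$ and $v_n-Vv_n\to0$.*

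The next lemma is well known (compare [6] and [16, Proposition 2.6]). We include its proof.

**Lemma 1.** *If $V$ is $\tau$-demicontractive, then $\operatorname{Fix}(V)$ is closed and convex. Moreover, for $\lambda\ge0$, $v\in H$ and $q\in\operatorname{Fix}(V)$,*

$$\|(1-\lambda)v+\lambda Vv-q\|^2\le\|v-q\|^2-\lambda(1-\tau-\lambda)\|v-Vv\|^2.\tag{3}$$

**Proof.** A point $q\in H$ that satisfies (2) for every $v$ is a fixed point, as $v=q$ shows. Hence $\operatorname{Fix}(V)$ is the intersection, over $v\in H$, of the closed convex sets $\{q:\text{(2) holds}\}$. For (3), expand $\|(v-q)-\lambda(v-Vv)\|^2$ and apply (2). □

## 3. Main Result

We now state the theorem of [10] and prove it.

**Theorem 1** ([10, Theorem 1])**.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U,S_i:H_1\to H_1$ and $T_j:H_2\to H_2$ $(1\le i\le N,\ 1\le j\le M)$ be demicontractive with constants $\kappa,\eta_i,\mu_j\in[0,1)$, respectively. Suppose that $I-U$, $I-S_i$ and $I-T_j$ are demiclosed at zero and that $\Gamma\neq\emptyset$. Let $g:H_1\to H_1$ be a contraction with constant $\gamma\in[0,1)$. Put $\eta=\max_i\eta_i$, and assume that, for some $\epsilon,\delta>0$,*

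1. *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
2. *$\lambda_n\in(\epsilon,1-\kappa-\epsilon)$ and $\beta_n\in(\delta,1-\eta-\delta)$.*

*Write $i(n)=(n\bmod N)+1$, $j(n)=(n\bmod M)+1$ and $U_\lambda=(1-\lambda)I+\lambda U$. Starting from any $x_1\in H_1$, define*

$$\begin{cases}y_n=\alpha_ng(x_n)+(1-\alpha_n)U_{\lambda_n}(x_n-\rho_nA^*e_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_{i(n)}y_n,\end{cases}\tag{4}$$

*where*

$$e_n=(I-T_{j(n)})Ax_n,\qquad \rho_n=\begin{cases}\dfrac{(1-\mu_{j(n)})\|e_n\|^2}{2\|A^*e_n\|^2},&e_n\ne0,\\[2mm]0,&e_n=0.\end{cases}$$

*Then $\{x_n\}$ converges strongly to the unique fixed point $z\in\Gamma$ of $P_\Gamma g$.*

**Proof.** By Lemma 1, $\Gamma$ is closed and convex. Thus $P_\Gamma g$ is a contraction and has a unique fixed point $z$. The vector $w=g(z)-z$ satisfies

$$\langle w,p-z\rangle\le0\quad\text{for all }p\in\Gamma.\tag{5}$$

Put $\mu=\max_j\mu_j$ and

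$$a_n=x_n-\rho_nA^*e_n,\qquad u_n=U_{\lambda_n}a_n,\qquad s_n=\|x_n-z\|^2,\qquad t_n=(1-\gamma)\alpha_n.$$

**Step 1. Estimates for one iteration.** Applying (2) to $T_{j(n)}$ gives $(1-\mu_{j(n)})\|e_n\|^2\le2\langle A^*e_n,x_n-z\rangle$. So $e_n\ne0$ implies $A^*e_n\ne0$, and $\rho_n$ is well defined. For every $n$,

$$2\|x_n-a_n\|\,\|A^*e_n\|=(1-\mu_{j(n)})\|e_n\|^2\le2\langle A^*e_n,x_n-z\rangle.\tag{6}$$

The equality in (6) and $\|A^*e_n\|\le\|A\|\|e_n\|$ yield

$$(1-\mu)\|e_n\|\le2\|A\|\,\|x_n-a_n\|.\tag{7}$$

Multiplying (6) by $\rho_n/2$ gives $\|x_n-a_n\|^2\le\langle x_n-a_n,x_n-z\rangle$. This is equivalent to the first inequality below, and the other two follow from (3):

$$\begin{aligned}\|a_n-z\|^2&\le s_n-\|x_n-a_n\|^2,\\ \|u_n-z\|^2&\le\|a_n-z\|^2-\epsilon^2\|a_n-Ua_n\|^2,\\ s_{n+1}&\le\|y_n-z\|^2-\delta^2\|y_n-S_{i(n)}y_n\|^2.\end{aligned}\tag{8}$$

In particular $\|u_n-z\|\le\|x_n-z\|$, and so

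$$\|y_n-z-\alpha_nw\|=\|\alpha_n(g(x_n)-g(z))+(1-\alpha_n)(u_n-z)\|\le(1-t_n)\|x_n-z\|.\tag{9}$$

Squaring (9) and using $s_{n+1}\le\|y_n-z\|^2$ and $(1-t_n)^2\le 1-t_n$, we get

$$s_{n+1}\le(1-t_n)s_n+2\alpha_n\langle w,y_n-z\rangle.\tag{10}$$

Inequality (9) also gives

$$\|x_{n+1}-z\|\le\|y_n-z\|\le(1-t_n)\|x_n-z\|+t_n\frac{\|w\|}{1-\gamma}.$$

By induction $\{x_n\}$ is bounded, and hence so are $\{g(x_n)\}$, $\{u_n\}$ and $\{y_n\}$. Therefore $y_n-u_n=\alpha_n(g(x_n)-u_n)\to0$ and $\|y_n-z\|^2-\|u_n-z\|^2\to0$. Adding the three inequalities (8), we obtain

$$r_n:=\|x_n-a_n\|^2+\epsilon^2\|a_n-Ua_n\|^2+\delta^2\|y_n-S_{i(n)}y_n\|^2\le s_n-s_{n+1}+o(1).\tag{11}$$

**Step 2. Records.** Suppose that $s_n\not\to0$, and fix $\theta$ with $0<\theta<\limsup_n s_n$. Since $\sum_n t_n=\infty$, the positive denominators of

$$b_n=\frac{s_n-\theta}{\prod_{l=1}^{n-1}(1-t_l)}$$

tend to zero. Hence $\{b_n\}$ is unbounded above, and the set

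$$J=\{n:\ b_{n+1}\ge b_k\text{ for all }k\le n\}$$

is infinite. By the definition of $J$,

$$s_{n+1}-\theta\ge(s_k-\theta)\prod_{l=k}^n(1-t_l)\qquad(n\in J,\ 1\le k\le n).\tag{12}$$

For $k=n$, this says $s_{n+1}\ge(1-t_n)s_n+t_n\theta$. Comparison with (10) gives

$$2\langle w,y_n-z\rangle\ge(1-\gamma)\theta\qquad(n\in J).\tag{13}$$

For $k=n-L$, where $L=\max\{N,M\}$, the product in (12) tends to $1$ because $t_n\to0$. As $\{s_n\}$ is bounded, it follows that $s_{n-L}-s_{n+1}\le o(1)$ along $J$. Summing (11) from $n-L$ to $n$ now gives

$$r_{n-L}+\dots+r_n\to0\qquad(n\to\infty,\ n\in J).\tag{14}$$

**Step 3. The contradiction.** Let $n\to\infty$ along a subsequence of $J$ on which $y_n\rightharpoonup p$ for some $p\in H_1$. By (14) and $y_k-u_k\to0$, the four successive differences

$$a_k-x_k,\qquad u_k-a_k=\lambda_k(Ua_k-a_k),\qquad y_k-u_k,\qquad x_{k+1}-y_k=\beta_k(S_{i(k)}y_k-y_k)$$

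tend to zero uniformly for $n-L\le k\le n$. Thus $x_k$, $a_k$ and $y_k$ converge weakly to $p$ for any choice of $k=k(n)$ in this range. The range contains every residue modulo $N$ and modulo $M$, so we can combine (14) with demiclosedness as follows.

- Take $k=n$. Then $a_k-Ua_k\to0$, so $Up=p$.
- Given $i$, take $k$ with $i(k)=i$. Then $y_k-S_iy_k\to0$, so $S_ip=p$.
- Given $j$, take $k$ with $j(k)=j$. Then $Ax_k\rightharpoonup Ap$ and, by (7), $(I-T_j)Ax_k=e_k\to0$. So $T_jAp=Ap$.

Hence $p\in\Gamma$. But (13) gives $2\langle w,p-z\rangle\ge(1-\gamma)\theta>0$, contrary to (5). Therefore $s_n\to0$. □

The following remarks relate this proof to earlier work.

**Remark 1.** The estimates in Step 1 are standard, and those in (8) are essentially the ones of Cui and Wang [6] used in [10]. Step 3 is the customary demiclosedness argument. The simplification lies in Step 2, which does the work of Lemmas 4, 5 and 8 of [10] and of both cases there. Unlike a proof based on [13] or [14], it needs no auxiliary convergence lemma. It also uses (10) at a single index, so this recursion never has to be iterated over a cycle.

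**Remark 2.** Step 2 also supplies an argument missing from Case 2 of [10]. There, formula (29) is obtained by reference to Case 1. However, Case 1 reaches all the operators through [10, Lemma 8], which requires $\|x_{n+1}-x_n\|\to0$ along the whole sequence. In Case 2 this is established only at the indices provided by Maingé's lemma, and those might all lie in one residue class modulo $N$ or $M$. A record dominates every earlier term, which is why (14) covers a full cycle.

**Remark 3.** Several ideas in Step 2 have precedents. Examining indices at which the error fails to decrease is Maingé's idea [12]. The product $\prod(1-t_l)$ is the usual summation factor for recursions such as (10). Selecting extremal terms of a weighted sequence is a classical device; see Pólya and Szegő [17, Part I, Chapter 3]. Barros et al. [18, Lemma 3.1] use crossings of a fixed level in their analysis of Halpern's method in $\mathbb R^n$. Sums of residuals over a backward window, as in (14), appear in Gibali et al. [19] and, for split problems, in Cegielski et al. [20]. What is added here is the use of the records of $\{b_n\}$ to obtain (13) and (14) at the same indices.

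**Remark 4.** General convergence theorems for related iterations with quasi-nonexpansive operators were given by Hirstoaga [21], Aoyama and Kohsaka [22] and Cegielski [23]. The weak regularity condition often imposed on the operator sequence in this setting excludes cyclic control, as Cegielski, Reich and Zalas point out [24, Section 6.2]. Their theorem for intermittent control in that section, like the one in [20], assumes bounded regularity. Theorem 1 has no such assumption.

**Remark 5.** The set $J$ does not depend on $L$, and (14) holds for every fixed $L$. The proof therefore also covers countable families with $\eta=\sup_i\eta_i<1$ and $\mu=\sup_j\mu_j<1$, under the remaining hypotheses of Theorem 1, provided that each $S_i$ and each $T_j$ is used infinitely often with bounded gaps. The bound may depend on the operator: in Step 3, take for $L$ the bound belonging to the operator in question.

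## 4. Applications

We briefly recall how the applications in [10] follow. A nonexpansive operator $V:H\to H$ with a fixed point is $0$-demicontractive, and $I-V$ is demiclosed at zero [15]. Thus Theorem 1 applies with $\eta_i=\mu_j=0$ when all $S_i$ and $T_j$ are nonexpansive. In this section we keep its assumptions on $A$, $U$, $g$ and the parameters, and we assume that the problem under discussion has a solution in $\operatorname{Fix}(U)$.

### 4.1. Multiple-Sets Split Monotone Variational Inclusion Problem

Let $B$ be maximal monotone, let $h$ be $\nu$-inverse strongly monotone, and let $0<\sigma<2\nu$. Then $(I+\sigma B)^{-1}(I-\sigma h)$ is nonexpansive, and its fixed points are the zeros of $h+B$ [15]. If each $S_i$ and $T_j$ has this form, then (4) converges strongly to a fixed point of $U$ that solves the corresponding split system of inclusions.

The choice $h=0$ gives the split common null point problem. Taking for $B$ the normal cone of a nonempty closed convex set gives the split variational inequality problem. Making both choices gives the split feasibility problem.

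### 4.2. Multiple-Sets Split Equilibrium Problem

Let $C$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. The resolvent of $F$ is everywhere defined and firmly nonexpansive, and its fixed points are the points $p\in C$ with $F(p,v)\ge0$ for all $v\in C$ [25]. If each $S_i$ and $T_j$ is such a resolvent, then (4) converges strongly to a fixed point of $U$ that solves the corresponding split equilibrium problem.
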